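# Real-Time Bidding at Low Win Rates: Matching Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser with budget $B$ bids in $T$ i.i.d. second-price auctions whose prices are at least a known $r\ge 0$. The expected utility of an ad is an unknown linear function of a $d$-dimensional context. Utility and price are independent given the context and are observed only upon winning. At most $N=\min(T,B/r)$ auctions can be won. We show that, for $d\ge 2$, $B\le T/2$ and $N\ge d\ln^3(ed)$, the minimax regret is within universal constant factors of

$$\min\Big(N,\ \sqrt{d\cdot N\cdot\min\big(d,\ln(eT/N)\big)}\Big).$$

The inverse win rate $T/N$ thus plays the part of the number of arms in a linear bandit. Flajolet and Jaillet conjectured that a linear dependence on $d$ is optimal. This fails for budgets proportional to $T$, where the rate is $\sqrt{dT}$, but holds for bounds that do not depend on the horizon, where the rate is $\min(N,d\sqrt N)$. When $r=1/2$ and $T\ge N^4$, the lower bound persists, up to an additive constant, for one known, continuous and bounded price density. The upper bound is attained by a deterministic algorithm and requires no price density.

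## 1 Introduction

An ad exchange typically offers an advertiser far more impressions than the advertiser can pay for. The task is then to pick out a small fraction of the traffic, using a utility model that can only be learned from the impressions already bought. Each auction has two outcomes, which suggests a contextual bandit with two arms and a regret that grows like $\sqrt d$. Yet each purchase is in effect a choice among many impressions, and linear bandits with many arms have a regret that grows like $d$.

Flajolet and Jaillet [14] introduced a model of this situation and obtained $\tilde O(d\sqrt T)$ regret for budgets proportional to the horizon. They argued that the many-armed linear bandit of Dani et al. [13] is a better guide than the finite-armed model of Chu et al. [11], and conjectured that the factor $d$ is optimal. We show that the problem moves from one model to the other as the win rate falls.

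### 1.1 Problem statement and contributions

We work in the limited-budget model of [14]. At round $t$, the advertiser sees a context $x_t\in[-1,1]^d$ and bids $b_t\in[0,1]$ against a hidden market price $p_t\in(0,1]$. If $b_t\ge p_t$, the advertiser wins, pays $c_t=p_t$, and receives and observes a utility $v_t\in[0,1]$. Otherwise $c_t=0$, and neither $p_t$ nor $v_t$ is observed. The triples $(x_t,v_t,p_t)$ are independent copies of a vector $(X,V,P)$ with unknown distribution $\nu$.

**Assumption 1.** *(a) Given $X$, the variables $V$ and $P$ are independent, and $\mathbb E[V\mid X]=X^\top\theta_*$ for some $\theta_*$ with $\|\theta_*\|_\infty\le1$. (b) $P\ge r$ for a known $r\in[0,1]$.*

Part (b) is vacuous for $r=0$, in which case we set $B/r=\infty$. Given a budget $B>0$, let $\tau^*$ be the smaller of $T+1$ and the first round at which total spending exceeds $B$. The regret is

$$R_{B,T}=\mathrm{ER}_{\mathrm{OPT}}(B,T)-\mathbb E\Big[\sum_{t<\tau^*}v_t\,\mathbb 1_{b_t\ge p_t}\Big],$$

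where $\mathrm{ER}_{\mathrm{OPT}}(B,T)$ is the best expected reward of a non-anticipating algorithm that knows $\nu$. The minimax regret $R^*_{B,T}$ is the infimum, over possibly randomized algorithms, of the supremum of $R_{B,T}$ over all $\nu$ satisfying Assumption 1. Throughout,

$$N=\min(T,B/r),\qquad \rho=N/T,\qquad \beta=B/T,\qquad \kappa=\min\big(d,\ln(e/\rho)\big)\ge 1 .$$

Thus $\rho$ is the largest win rate that the budget can sustain.

**Contributions** We prove that, for $d\ge2$, $B\le T/2$ and $N\ge d\ln^3(ed)$,

$$R^*_{B,T}=\Theta\big(\min(N,\sqrt{dN\kappa})\big), \tag{1}$$

with constants that depend on none of $d,B,T,r$. The lower bound needs only $N\ge2$ in place of the last condition. Within the stated range, (1) has three consequences.

- *Proportional budgets.* Since $N\kappa\le T$, the regret is always $O(\sqrt{dT})$, and this is tight when $\beta$ is fixed. The bound of [14] is $\tilde O(d\,\bar L\,\mathbb E[1/X^\top\theta_*]\,r^{-2}\sqrt T)$, where $\bar L$ bounds the conditional price density. A factor $\sqrt d$, all logarithms and all three distribution-dependent factors can therefore be removed.
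- *Low win rates.* With $B$ and $r>0$ fixed, the regret grows like $\sqrt{\ln(eT/N)}$ as traffic increases, until it reaches order $\min(N,d\sqrt N)$. For $N\ge d^2$, a bound that is uniform in $T$ must be linear in $d$.
- *Budget needed to learn.* The regret is $o(N)$ if and only if $N/(d\kappa)\to\infty$.

The instances behind (1) have a constant price. For $r=1/2$ and $T\ge N^4$, we obtain the same lower bound, up to an additive constant, on instances that meet the regularity conditions of [14] with $\bar L=4$ and $\mathbb E[1/X^\top\theta_*]\le4$.

### 1.2 Literature review

For linear contextual bandits with $K$ arms and oblivious contexts, the regret is $\sqrt{dT}$ up to powers of $\ln(KT)$ [7, 11]. Li et al. [17] show that, for $K\le2^{d/2}$ and large $T$, it is $\sqrt{dT\ln T\ln K}$ up to iterated logarithms. They trace the factor $\ln T$ to the elliptical potential lemma. With arbitrarily many arms the rate is $\tilde\Theta(d\sqrt T)$ [1, 13], and Wang [21] removes the logarithms for a known, fixed action set. These models have no resource constraint. In ours, the supply of each kind of impression is limited and unknown, and prices are hidden when bids are placed.

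In contextual bandits with knapsacks, Badanidiyuru et al. [8] show that general policy classes cannot be learned with budgets below order $\sqrt T$. Agrawal and Devanur [4] treat linear rewards and costs with budgets above order $dT^{3/4}$, and Han et al. [15] use regression oracles for both rewards and costs. Chzhen et al. [12] reach budgets of order $\sqrt T$ up to logarithms. They also suggest, without proof, that the number of affordable actions should replace $T$ when every action has a minimum cost. For bidding, (1) confirms this up to the factor $\sqrt\kappa$ and shows that this factor is necessary. We assume no model for the costs.

Learning an unknown utility in second-price auctions, without contexts or budget, is studied in [22, 2]. After [14], the closest work is that of Wen et al. [23], where the incremental value of an ad is linear in the context and there is no budget. They prove regret bounds $O(\sqrt{dT}\ln^3T+d\ln^5T)$ and $\Omega(\sqrt{dT})$. Hu et al. [16] consider unknown values and budgets in first-price auctions. We know of no earlier result that identifies the dependence on the win rate for linear utilities.

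Our proofs borrow several ideas. The hard contexts have the grouped form used in combinatorial bandits [6]. We analyze them with Assouad's method [20] and with an exponential-moment bound on selection bias, in the spirit of [18]. The pacing rule is a variant of adaptive pacing [9] and of entropic dual mirror descent [10]. Collecting data without looking at their rewards goes back to [7]; see also [24]. Width-dependent confidence levels come from [5, 17], and the comparison of estimated and true regret across phases from [3, 19]. The main new step in the upper bound is Lemma 7, which uses the stationarity of the traffic to remove the logarithm from the leading term of the elliptical potential bound.

**Organization** Section 2 gives the lower bounds. Section 3.1 treats pacing when utilities are given, and Section 3.2 adds learning. Proofs are in the Appendix.

**Notations** For a positive definite matrix $M$, we write $\|x\|_M=\sqrt{x^\top Mx}$. The Euclidean norm is $\|x\|$, and $I_d$ is the identity matrix. The symbols $O(\cdot)$ and $\Theta(\cdot)$ hide only universal constants in our results.

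## 2 Lower bounds

We want the oracle to gain by selecting a fraction of about $2^{-J}$ of the traffic, with $J$ of order $\kappa$. The difficulty is that a learner can use the same freedom to buy only contexts that involve a few coordinates, which are then learned quickly. We prevent this by letting each context draw one coordinate from each of $J$ independent groups. Restricting purchases to a fraction $\phi$ of every group then leaves only a fraction $\phi^J$ of the supply.

**Specification of the instances** Let $d\ge2$. We use two settings, each of which fixes a price distribution, a number $n$ and an integer $J$.

- *Constant price.* For $B\le T/2$ and $N\ge2$, set
$$n=\lfloor\min(T/2,B/r)\rfloor,\qquad P=\min(1,B/n),\qquad J=\min\big(d-1,\lfloor\log_2(T/n)\rfloor\big).$$
- *Smooth price.* For $r=1/2$, $B\ge1$ and $T\ge(2B)^4$, let $P$ have density $16\min(p-1/2,\,1-p)$ on $[1/2,1]$, and set
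$$n=N=2B,\qquad J=\min\big(d-1,\lfloor\log_2(T/n^3)\rfloor\big).$$

Let $L=\lfloor(d-1)/J\rfloor$. The random vector $Z\in\{-1,0,1\}^{JL}$ consists of $J$ independent groups of $L$ coordinates. In each group, one uniformly chosen coordinate carries a uniform sign and the others are zero. For $\omega\in\{-1,1\}^{JL}$, the instance $\nu_\omega$ is given by

$$X=(1,Z,0,\dots,0),\qquad\theta_*=(1/2,\ \delta\omega,\ 0,\dots,0),\qquad\delta=c_0\min\big(1/J,\sqrt{L/n}\big),$$

where $c_0=(704\cosh40)^{-1/2}$. Given $X$, the utility $V$ is Bernoulli with mean $X^\top\theta_*\in[1/4,3/4]$. The price is independent of $(X,V)$ and is at least $r$, so Assumption 1 holds. The distribution of $(X,P)$ does not depend on $\omega$.

**Benchmark analysis** Call a context *perfect* if all its $J$ signs agree with $\omega$. This has probability $2^{-J}$, and a perfect context is worth $1/2+\delta J$.

**Lemma 1.** *For every $\omega$, we have $\mathrm{ER}_{\mathrm{OPT}}(B,T)\ge n/2+n\delta J/2$ with the constant price, and $\mathrm{ER}_{\mathrm{OPT}}(B,T)\ge n/2+n\delta J-3$ with the smooth price.*

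**Regret analysis** Fix an algorithm and draw $\omega$ uniformly. In this section, $y_t=\mathbb 1_{b_t\ge p_t,\ t<\tau^*}$. Let $\mathcal H_t$ be generated by the algorithm's random seed and by $(x_\tau,p_\tau,y_\tau v_\tau)_{\tau\le t}$, so that even the prices of lost auctions are disclosed. Write $\bar\omega_t=\mathbb E[\omega\mid\mathcal H_t]$. The budget limits what can be learned about $\omega$.

**Lemma 2.** *In both settings, $\mathbb E[\max_{t\le T}\|\bar\omega_t\|^2]\le88\,n\delta^2J$.*

With so little information, even the best selection of impressions falls short of the oracle.

**Lemma 3.** *In both settings, the expected reward of any algorithm, averaged over $\omega$, is at most $n/2+n\delta J/4$.*

In the next two statements, $c>0$ is a universal constant. Both hold even if the algorithm knows the distribution of $(X,P)$ and sees every price.

**Theorem 1.** *If $d\ge2$, $B\le T/2$ and $N\ge2$, then every algorithm has $R_{B,T}\ge c\min(N,\sqrt{dN\kappa})$ on some constant-price instance.*

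**Theorem 2.** *If $d\ge2$, $r=1/2$, $B\ge1$ and $T\ge(2B)^4$, then every algorithm has $R_{B,T}\ge c\min(N,\sqrt{dN\kappa})-3$ on some smooth-price instance.*

The smooth-price instances satisfy Assumptions 1 and 2(b)–(d) of [14] with absolute constants. Only the proportionality of $B$ and $T$ is dropped.

## 3 Matching upper bound

The algorithms of this section never exceed the budget, so we now write $y_t=\mathbb 1_{b_t\ge p_t}$. Let $g_*(x)=x^\top\theta_*$, and note that $g_*(X)\in[0,1]$ almost surely.

### 3.1 Preliminary work

**Benchmark analysis** An *allocation* is a measurable function $a(x,p)\in[0,1]$. For a bounded function $f$ of the context, define

$$\langle a,f\rangle=\mathbb E[a(X,P)f(X)],\qquad\mathcal A=\{a:\mathbb E[a(X,P)P]\le\beta\},$$

$$F(f)=\sup_{a\in\mathcal A}\langle a,f\rangle,\qquad\Delta_f(a)=F(f)-\langle a,f\rangle .$$

When $a$ or $f$ is random, these expectations are over a fresh copy of $(X,P)$ only. The supremum can be restricted to a countable $L^1$-dense subset of $\mathcal A$, so it is measurable. The functional $F$ is monotone, and every $a\in\mathcal A$ has $\langle a,1\rangle\le\min(1,\beta/r)=\rho$.

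**Lemma 4.** *Let $S$ be a deterministic block of consecutive rounds, and let $\mathbb E_S$ denote expectation given everything that precedes $S$. Suppose that random variables $y'_t\in\{0,1\}$ satisfy $\sum_{t\in S}p_ty'_t\le\beta|S|$. Then there is an allocation $a\in\mathcal A$, determined before $S$, such that*

$$\mathbb E_S\Big[\sum_{t\in S}f(x_t)y'_t\Big]=|S|\,\langle a,f\rangle$$

*for every bounded $f$ determined before $S$. Moreover, $\mathrm{ER}_{\mathrm{OPT}}(B,T)\le TF(g_*)\le N$.*

**Specification of the algorithm** Consider a phase of $n\ge1/\rho$ rounds, numbered $1,\dots,n$. Before round $t$ we are given a score function $u_t$ with values in $[0,H]$, which may depend on the past. The *pacing rule* keeps an account, with $W_0=0$ and $W_t=W_{t-1}+\beta-c_t$, and bids

$$b_t=\min\Big(1,\frac{u_t(x_t)}{\lambda_t}\Big),\qquad\lambda_t=H\Big(\eta+\frac\rho\beta\,e^{1-\eta W_{t-1}}\Big),\qquad\eta=\frac{\sqrt{\rho n}}{\beta n}. \tag{2}$$

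**Regret analysis**

**Lemma 5.** *For every $n'\le n$, rule (2) spends at most $\beta n'$ and wins at most $\rho n'$ auctions in the first $n'$ rounds, and*

$$\mathbb E\Big[\sum_{t\le n'}\big(F(u_t)-u_t(x_t)y_t\big)\Big]\le8H\sqrt{\rho n}.$$

If $\theta_*$ is known and $N\ge1$, a single phase therefore gives $R_{B,T}\le8\sqrt N$.

### 3.2 General case

**Specification of the algorithm** Set

$$n_k=4^k\lceil d/\rho\rceil,\qquad\gamma=48\sqrt\kappa,\qquad\psi_k(s)=s\sqrt{\ln(e+2^ks)} .$$

Note that $4^kd\le\rho n_k\le2\cdot4^kd$. As in [14], phases are grouped into master phases. Here the utility estimate is frozen during a master phase, while the exploration bonus changes after every win.

---

**Algorithm 1.** Start with $g_0=0$. For master phases $q=0,1,2,\dots$:

1. Let $M_t=I_d/d+\sum_\tau y_\tau x_\tau x_\tau^\top$, where $\tau$ ranges over the rounds of the current master phase that precede $t$.
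2. For phases $k=0,\dots,q$, run rule (2) from an empty account for $n_k$ rounds, with $H=2\gamma$ and
$$u_t=g_q+\gamma h_t,\qquad h_t(x)=\min\big(1,\psi_k(\|x\|_{M_t^{-1}})\big).$$
3. With $M$ the final matrix, compute $\hat\theta=M^{-1}\sum_ty_tv_tx_t$ over the rounds of this master phase. Set $g_{q+1}(x)=\max(0,\min(1,x^\top\hat\theta))$.

---

The algorithm is deterministic and takes $O(d^2)$ operations per round with rank-one updates. It stops at round $T$, but for the analysis we let it complete its last master phase.

**Regret analysis** Fix a master phase $q$, and let $S_k$ be the set of rounds of its phase $k$. Let $M^{(k)}$ be the matrix at the end of that phase. Define

$$h^{(k)}(x)=\min\big(1,\psi_k(\|x\|_{(M^{(k)})^{-1}})\big),\qquad Y_k=\mathbb E\Big[\sum_{t\in S_k}h_t(x_t)y_t\Big],$$

$$D_q=2^qd+(q+1)^2d\ln(ed).$$

The first lemma is deterministic. It says that the bonuses of the impressions bought in a phase can have a large sum only if their bonuses were much larger at the end of the previous phase.

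**Lemma 6.** *For $1\le k\le q$,*

$$\sum_{t\in S_k}h_t(x_t)y_t\le\frac1{10}\sum_{t\in S_k}h^{(k-1)}(x_t)y_t+433\cdot2^kd+U_k,$$

*where $U_k\ge0$ and $\sum_{k=1}^qU_k=O((q+1)^2d\ln(ed))$.*

Such impressions cannot be common. The previous phase faced the same traffic and was nearly optimal for its own scores, so it would have bought them.

**Lemma 7.** *We have $\sum_{k=0}^qY_k=O(D_q)$ and $n_q\,\mathbb E[F(g_q+\gamma h^{(q)})-F(g_q)]=O(\gamma D_q)$.*

Next, an allocation can concentrate on the fraction $\rho$ of the traffic where the estimation error is largest. This is where $\kappa$ enters.

**Lemma 8.** *There is a bounded random function $\xi_q\ge0$ such that*

$$|g_{q+1}(x)-g_*(x)|\le3\sqrt\kappa\,h^{(q)}(x)+\xi_q(x)$$

*whenever $g_*(x)\in[0,1]$, and $n_q\,\mathbb E[F(\xi_q)]\le8\sqrt\kappa\,2^qd$.*

An estimate needs to be accurate only on nearly optimal allocations. We measure its quality by

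$$\mathcal E_q=\sup_{a\in\mathcal A}\big\{2\langle a,|g_q-g_*|\rangle-\Delta_{g_*}(a)\big\}\ge0 .$$

**Lemma 9.** *For every $a\in\mathcal A$, $\Delta_{g_*}(a)\le2\Delta_{g_q}(a)+2\mathcal E_q$. For every $Q$,*

$$\sum_{q=0}^Qn_q\,\mathbb E[\mathcal E_q]=O\Big(\sqrt\kappa\sum_{q=0}^QD_q\Big).$$

**Theorem 3.** *Under Assumption 1, if $N\ge d$, Algorithm 1 satisfies*

$$R_{B,T}=O\Big(\sqrt{dN\kappa}+\sqrt\kappa\,d\ln(ed)\ln^3(eN/d)\Big).$$

*If $N\ge d\ln^3(ed)$, then $R_{B,T}=O(\min(N,\sqrt{dN\kappa}))$.*

Theorems 1 and 3 together give (1).

## 4 Concluding remark

The linear dependence on $d$ anticipated in [14] does occur, and its cause is the selection of a few impressions from abundant traffic. It arises even when contexts and prices have a known distribution.

Our bounds have three limitations. The constants are far apart. We have not shown that the bounds match when $N<d\ln^3(ed)$. Finally, our lower bound for a fixed price density needs $T\ge N^4$, so we make no optimality claim for the subclass in which both the density bound and $B/T$ are held fixed.

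# Appendix

## A Proof of Lemma 1

We first record three facts that hold in both settings.

**(F1)** *$J\ge1$, $JL\ge d/4$, and $N/4\le n\le N$.* The first claim holds because $T/n\ge2$ with the constant price and $T/n^3\ge2$ with the smooth price. The lower bounds on $JL$ and $n$ follow from $\lfloor z\rfloor\ge z/2$ for $z\ge1$.

**(F2)** *At most $n$ auctions are won before $\tau^*$.* This is clear when $P\ge B/n$. In the remaining case, $P=1$, $n$ is an integer, and $B\le\min(T/2,B/r)<n+1$.

**(F3)** *Either $J=d-1$, so that $L=1$, or $T/n\le64^J$.* Suppose $J<d-1$. With the constant price, $T/n<2^{J+1}$. With the smooth price, $T\ge n^4$ gives $T/n\le(T/n^3)^3<2^{3(J+1)}\le64^J$.

*Constant price.* Since $n2^J\le T$, the oracle can form $n$ disjoint blocks of $K=2^J$ rounds. In each block, it buys the first perfect context among the first $K-1$ rounds. If there is none, it buys the last impression of the block, whose expected utility is $1/2$. The total cost is at most $B$. A perfect context is found with probability

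$$1-\Big(1+\frac1{K-1}\Big)^{-(K-1)}\ge\frac12,$$

so each block yields at least $1/2+\delta J/2$.

*Smooth price.* The oracle bids $b=1/2+1/(2n)$ on perfect contexts, and $0$ on the others, until it has won $n'=\lfloor n\rfloor-1$ auctions. It spends at most $(n-1)b<B$.

We have $\mathbb P[P\le b]=2/n^2$. The number of rounds with a perfect context and a price at most $b$ is therefore binomial with mean $\mu=2^{1-J}T/n^2\ge2n$. By Chebyshev's inequality, it is below $n'\le\mu/2$ with probability at most $4/\mu\le2/n$. The expected number of wins is thus at least $n'-2\ge n-4$. Each is worth $1/2+\delta J\le3/4$, which gives the claim. $\square$

## B Proof of Lemma 2

Let $\mathbb P_\omega$ be the law under $\nu_\omega$ of the variables generating $\mathcal H_T$. Let $\omega^i$ be $\omega$ with coordinate $i$ flipped, and let $z_t$ be the copy of $Z$ at round $t$.

The flip changes the mean utility by $2\delta|z_{t,i}|$. Bernoulli laws with means $m,m'\in[1/4,3/4]$ have divergence at most $(m-m')^2/(m'(1-m'))\le\frac{16}3(m-m')^2$. By the chain rule, the identity $\sum_i|z_{t,i}|=J$, and (F2),

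$$\sum_i\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})\le22\delta^2\,\mathbb E_\omega\Big[\sum_ty_t\sum_i|z_{t,i}|\Big]\le22\,n\delta^2J. \tag{3}$$

Fix $i$. Let $f_+$ and $f_-$ be densities of the history given $\omega_i=1$ and $\omega_i=-1$. Then $\bar\omega_{T,i}=(f_+-f_-)/(f_++f_-)$, and

$$\mathbb E[\bar\omega_{T,i}^2]=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2 .$$

The last integral is at most each of $\mathrm{KL}(f_+\|f_-)$ and $\mathrm{KL}(f_-\|f_+)$ [20, Lemma 2.4]. By joint convexity of the divergence, it is at most the average over $\omega$ of $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})$.

Summing over $i$ and using (3) gives $\mathbb E\|\bar\omega_T\|^2\le22n\delta^2J$. Doob's $L^2$ inequality for the submartingale $\|\bar\omega_t\|$ completes the proof. $\square$

## C Proof of Lemma 3

The pair $(x_t,p_t)$ is independent of $(\omega,\mathcal H_{t-1})$, and $y_t$ is determined by $\mathcal H_{t-1}$ and this pair. By (F2), the averaged reward is at most $n/2+\delta\Gamma$, where

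$$\Gamma=\mathbb E\Big[\sum_{t\le T}y_t\,z_t^\top\bar\omega_{t-1}\Big].$$

Let $A=\cosh40$. We claim that

$$\Gamma\le\frac{nJ}8+\frac{An}L\,\mathbb E\Big[\max_{t\le T}\|\bar\omega_t\|^2\Big]. \tag{4}$$

If $L=1$, this follows from (F2) and the inequality $z_t^\top w\le J/8+2\|w\|^2$.

Otherwise, (F3) gives $T/n\le64^J$. For $|s|\le1$, the power series of $\cosh$ shows that $\cosh(40s)\le1+As^2$. Hence, for $w\in[-1,1]^{JL}$,

$$\mathbb E\big[e^{40Z^\top w}\big]=\prod_{j=1}^J\Big(\frac1L\sum_{i\in\text{group }j}\cosh(40w_i)\Big)\le e^{A\|w\|^2/L}.$$

The variable

$$\chi_t=40\,z_t^\top\bar\omega_{t-1}-A\|\bar\omega_{t-1}\|^2/L-\ln(T/n)$$

therefore satisfies $\mathbb E[e^{\chi_t}]\le n/T$. Since $y_t\chi_t\le e^{\chi_t-1}$, we get $\mathbb E[\sum_ty_t\chi_t]\le n/e$. Using (F2) and $T\ge n$,

$$40\,\Gamma\le n\big(1/e+J\ln64\big)+\frac{An}L\,\mathbb E\Big[\max_{t\le T}\|\bar\omega_t\|^2\Big].$$

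As $1/e+J\ln64\le5J$, this proves (4).

By Lemma 2 and $\delta^2\le c_0^2L/n$, the last term of (4) is at most $88Ac_0^2\,nJ=nJ/8$. Thus $\Gamma\le nJ/4$. $\square$

## D Proof of Theorems 1 and 2

By Lemmas 1 and 3, the regret averaged over $\omega$ is at least $n\delta J/4$ with the constant price, and at least $n\delta J/4-3$ with the smooth price. Some $\omega$ attains at least the average.

If $J=d-1$, then $\kappa\le d\le2J$. Otherwise, (F1) and (F3) give $\kappa\le1+\ln(T/n)\le6J$. By (F1) again,

$$n\delta J=c_0\min\big(n,\sqrt{n\cdot J\cdot JL}\big)\ge c_0\min\Big(\frac N4,\sqrt{\frac{dN\kappa}{96}}\Big).$$

Both theorems follow with $c=c_0/40$. $\square$

## E Proof of Lemma 4

Define

$$a(x,p)=\frac1{|S|}\sum_{t\in S}\mathbb E_S[y'_t\mid x_t=x,\ p_t=p].$$

Under $\mathbb E_S$, each pair $(x_t,p_t)$ with $t\in S$ has the law of $(X,P)$. This gives the stated identity. It also gives $|S|\,\mathbb E[a(X,P)P]=\mathbb E_S[\sum_{t\in S}p_ty'_t]\le\beta|S|$, so $a\in\mathcal A$.

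For any non-anticipating algorithm, take $S=\{1,\dots,T\}$ and $y'_t=\mathbb 1_{b_t\ge p_t,\ t<\tau^*}$. This variable is determined by the past, the random seed and $(x_t,p_t)$. Assumption 1 then gives $\mathbb E[v_ty'_t]=\mathbb E[g_*(x_t)y'_t]$. The expected reward is thus $T\langle a,g_*\rangle\le TF(g_*)\le T\rho=N$. $\square$

## F Proof of Lemma 5

Dividing $u_t$ and $\lambda_t$ by $H$, we may assume $H=1$. Write $\mu_t=(\rho/\beta)e^{1-\eta W_{t-1}}$, so that $\lambda_t=\eta+\mu_t$. Since $c_t\le b_t\le1/\lambda_t$, we have $\eta c_t\le1$ and $\mu_tc_t\le1$.

We show by induction that $W_t\ge0$. If $\eta W_{t-1}>1$, then $c_t\le1/\eta<W_{t-1}$. If $\eta W_{t-1}\le1$, then $b_t<\beta/\rho=\max(\beta,r)$. A bid below $r$ loses, so $c_t\le\beta$ in this case. Hence spending in the first $n'$ rounds is at most $\beta n'$, and the number of wins is at most $\min(n',\beta n'/r)=\rho n'$.

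Because $p_t\le1$, the auction is won exactly when $u_t(x_t)\ge\lambda_tp_t$. For every $a\in\mathcal A$,

$$\langle a,u_t\rangle\le\lambda_t\beta+\mathbb E_{X,P}\big[\max(0,u_t(X)-\lambda_tP)\big].$$

Taking the supremum over $a$ and then expectations,

$$\mathbb E[F(u_t)-u_t(x_t)y_t]\le\mathbb E[\lambda_t(\beta-c_t)]. \tag{5}$$

We have $\mu_{t+1}=\mu_te^{\eta(c_t-\beta)}$, and $e^z\le1+z+z^2$ for $z\le1$. Also $\mu_t\beta\le e\rho\le e$. Therefore

$$\mu_t(\beta-c_t)\le\frac{\mu_t-\mu_{t+1}}\eta+\eta\mu_t(c_t^2+\beta^2)\le\frac{\mu_t-\mu_{t+1}}\eta+\eta(c_t+e\beta).$$

Sum over $t\le n'$, and use $\mu_1/\eta=e\sqrt{\rho n}$, $\sum_tc_t\le\beta n$ and $\eta\beta n=\sqrt{\rho n}$. This gives $\sum_t\mu_t(\beta-c_t)\le(1+2e)\sqrt{\rho n}$. In addition, $\sum_t\eta(\beta-c_t)\le\sqrt{\rho n}$. Since $2+2e<8$, the result follows from (5). $\square$

## G Proof of Lemma 6

The function $\psi_k$ is increasing and satisfies

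$$s\le\psi_k(s)\le s+2^ks^2,\qquad\psi_k(s/20)\le\psi_k(s)/20,\qquad\psi_k\le2\psi_{k-1}.$$

Let $\bar M=M^{(k-1)}$. For a winning round $t\in S_k$, put $s_t=\|x_t\|_{M_t^{-1}}$ and $\bar s_t=\|x_t\|_{\bar M^{-1}}$. There are three cases.

**Case 1:** $h_t(x_t)>1/10$. Let $U_k$ be the number of these rounds. Each contributes at most $1$ to the sum.

If $s_t\le1$, then $\psi_k(s_t)^2\le s_t^2\ln(e+2^q)\le s_t^2(q+2)$. So every such round has $s_t^2\ge1/(100(q+2))$, and it raises $\ln\det M_t$ by $\ln(1+s_t^2)\ge1/(200(q+2))$.

By Lemma 5, the master phase has at most $4^{q+1}d$ wins. Its final matrix thus has trace at most $1+4^{q+1}d^2$, while its initial matrix has determinant $d^{-d}$. By the inequality of arithmetic and geometric means,

$$\sum_{k=1}^qU_k\le200(q+2)\,d\ln(1+4^{q+1}d^2)=O\big((q+1)^2d\ln(ed)\big).$$

**Case 2:** $h_t(x_t)\le1/10$ and $s_t\le\bar s_t/20$. Here $h_t(x_t)=\psi_k(s_t)\le\psi_{k-1}(\bar s_t)/10$. Together with $h_t(x_t)\le1/10$, this gives $h_t(x_t)\le h^{(k-1)}(x_t)/10$.

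**Case 3:** $h_t(x_t)\le1/10$ and $s_t>\bar s_t/20$. The potential $\operatorname{tr}(\bar MM_t^{-1})$ equals $d$ at the start of the phase, never increases, and is nonnegative. By the Sherman–Morrison formula, a win lowers it by $\|M_t^{-1}x_t\|_{\bar M}^2/(1+s_t^2)$.

The Cauchy–Schwarz inequality gives $s_t^2\le\bar s_t\,\|M_t^{-1}x_t\|_{\bar M}$. Since $s_t\le1/10$, the decrease is at least

$$\frac{s_t^4}{\bar s_t^2(1+s_t^2)}\ge\frac{s_t^2}{404}.$$

The rounds of this case therefore satisfy $\sum s_t^2\le404d$. There are at most $2\cdot4^kd$ of them, so they contribute at most

$$\sum(s_t+2^ks_t^2)\le\sqrt{2\cdot4^kd\cdot404d}+404\cdot2^kd\le433\cdot2^kd .$$

Adding the three cases proves the lemma. $\square$

## H Proof of Lemma 7

Write $g=g_q$, and define

$$G_k=n_k\,\mathbb E\big[F(g+\gamma h^{(k)})-F(g)\big],\qquad\ell_k=\mathbb E\Big[\sum_{t\in S_k}\big(F(g)-g(x_t)y_t\big)\Big].$$

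We have $G_k\ge0$ by monotonicity, and $\ell_k\ge0$ by Lemmas 4 and 5. Let $\epsilon_k=23\cdot2^kd$. The error term of Lemma 5 in phase $k$ is $16\gamma\sqrt{\rho n_k}\le\gamma\epsilon_k$.

For $t\in S_k$, we have $M_t\preceq M^{(k)}$, hence $u_t\ge g+\gamma h^{(k)}$. Lemma 5 then gives

$$G_k+\ell_k\le\gamma(Y_k+\epsilon_k). \tag{6}$$

For $k\ge1$, the function $f=g+\gamma h^{(k-1)}$ is determined before $S_k$. Lemma 4 gives $\mathbb E[\sum_{t\in S_k}f(x_t)y_t]\le n_k\mathbb E[F(f)]$. Since $n_k=4n_{k-1}$, this reads

$$\gamma\,\mathbb E\Big[\sum_{t\in S_k}h^{(k-1)}(x_t)y_t\Big]\le4G_{k-1}+\ell_k\le\gamma\,(4Y_{k-1}+Y_k+3\epsilon_k),$$

where the last step uses (6) twice. Substituting into Lemma 6,

$$Y_k\le\tfrac4{10}Y_{k-1}+\tfrac1{10}Y_k+440\cdot2^kd+\mathbb E[U_k].$$

Also $Y_0\le\rho n_0\le2d$. The finite sum $Y=\sum_{k=0}^qY_k$ therefore satisfies

$$Y\le\tfrac12Y+880\cdot2^qd+\sum_{k=1}^q\mathbb E[U_k],$$

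so $Y=O(D_q)$. The second claim is (6) with $k=q$. $\square$

## I Proof of Lemma 8

Condition on everything before master phase $q$, and on all its contexts and prices. The bids of this master phase do not depend on its utilities, so the $y_t$ and $M=M^{(q)}$ are now fixed. By Assumption 1, the errors $\varepsilon_t=v_t-x_t^\top\theta_*$ are independent and centered, and each lies in an interval of length $1$.

Let $\Xi=M^{-1/2}\sum_ty_t\varepsilon_tx_t$. By Hoeffding's lemma and $\sum_ty_tx_tx_t^\top\preceq M$,

$$\mathbb E\big[e^{w^\top\Xi}\big]\le e^{\|w\|^2/8}\qquad\text{for all }w\in\mathbb R^d .$$

Let $\Pi$ be the orthogonal projection onto a subspace of dimension $j$. Take $w$ to be $\sqrt2$ times an independent standard Gaussian vector on that subspace, and integrate. This yields

$$\mathbb E\big[e^{\|\Pi\Xi\|^2}\big]\le2^{j/2}. \tag{7}$$

Let $\zeta(x)$ be the norm of the projection of $\Xi$ onto the span of $M^{-1/2}x$, and set

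$$\xi_q(x)=2^{-q}\sqrt\kappa\,e^{\zeta(x)^2/\kappa}.$$

*Pointwise bound.* If $h^{(q)}(x)=1$, the bound holds because both utilities lie in $[0,1]$. Otherwise $h^{(q)}(x)=\psi_q(s)$, where $s=\|x\|_{M^{-1}}$.

We have $\hat\theta-\theta_*=M^{-1/2}\Xi-M^{-1}\theta_*/d$. Since $M\succeq I_d/d$ and $\|\theta_*\|^2\le d$, we also have $\|\theta_*/d\|_{M^{-1}}\le1$. Clipping to $[0,1]$ cannot increase the error, so

$$|g_{q+1}(x)-g_*(x)|\le s+\zeta(x)\,s .$$

If $\zeta(x)^2\le2\kappa\ln(e+2^qs)$, then $\zeta(x)s\le\sqrt{2\kappa}\,\psi_q(s)$. If not, then $s\le2^{-q}e^{\zeta(x)^2/(2\kappa)}$, and the inequality $z\le\sqrt\kappa\,e^{z^2/(2\kappa)}$ gives $\zeta(x)s\le\xi_q(x)$. The bound follows from $s\le\psi_q(s)$ and $1+\sqrt{2\kappa}\le3\sqrt\kappa$.

*Bound on $F(\xi_q)$.* We show that $\mathbb E[F(e^{\zeta^2/\kappa})]\le4\rho$.

If $\kappa=d$, then $F(e^{\zeta^2/\kappa})\le\rho\,e^{\|\Xi\|^2/d}$. By (7) with $j=d$ and Jensen's inequality, the expectation is at most $\sqrt2\rho$.

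If $\kappa=\ln(e/\rho)$, then $\rho^{-1/\kappa}\le e$. For every $a\in\mathcal A$, Hölder's inequality gives

$$\langle a,e^{\zeta^2/\kappa}\rangle\le\langle a,1\rangle^{1-1/\kappa}\langle a,e^{\zeta^2}\rangle^{1/\kappa}\le e\rho\,\big(\mathbb E_X[e^{\zeta(X)^2}]\big)^{1/\kappa}.$$

The right side does not depend on $a$. By (7) with $j\le1$, Fubini's theorem and Jensen's inequality, its expectation is at most $e\sqrt2\rho<4\rho$.

Hence $n_q\mathbb E[F(\xi_q)]\le4\sqrt\kappa\,2^{-q}\rho n_q\le8\sqrt\kappa\,2^qd$. $\square$

## J Proof of Lemma 9

By definition, every $a\in\mathcal A$ satisfies $\langle a,|g_q-g_*|\rangle\le(\Delta_{g_*}(a)+\mathcal E_q)/2$. Hence

$$F(g_*)-\tfrac32\Delta_{g_*}(a)-\tfrac12\mathcal E_q\le\langle a,g_q\rangle\le F(g_*)-\tfrac12\Delta_{g_*}(a)+\tfrac12\mathcal E_q .$$

Taking suprema gives $|F(g_q)-F(g_*)|\le\mathcal E_q/2$. It follows that

$$\tfrac12\Delta_{g_*}(a)-\mathcal E_q\le\Delta_{g_q}(a)\le\tfrac32\Delta_{g_*}(a)+\mathcal E_q. \tag{8}$$

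The left inequality is the first claim.

Let $\Gamma_q=F(g_q+\gamma h^{(q)})-F(g_q)$. Every $a\in\mathcal A$ satisfies $\gamma\langle a,h^{(q)}\rangle\le\Delta_{g_q}(a)+\Gamma_q$. By Lemma 8, the identity $6\sqrt\kappa=\gamma/8$, and (8),

$$2\langle a,|g_{q+1}-g_*|\rangle\le\tfrac18\big(\tfrac32\Delta_{g_*}(a)+\mathcal E_q+\Gamma_q\big)+2F(\xi_q).$$

Thus $\mathcal E_{q+1}\le(\mathcal E_q+\Gamma_q)/8+2F(\xi_q)$. Multiply by $n_{q+1}=4n_q$ and apply Lemmas 7 and 8:

$$n_{q+1}\mathbb E[\mathcal E_{q+1}]\le\tfrac12\,n_q\mathbb E[\mathcal E_q]+O(\sqrt\kappa\,D_q).$$

Since $n_0\mathcal E_0\le2\rho n_0\le4d$, summing over $q<Q$ proves the second claim. $\square$

## K Proof of Theorem 3

By Lemma 5, spending up to round $T$ is at most $\beta T=B$, so $\tau^*=T+1$. By Lemma 4 and Assumption 1,

$$R_{B,T}\le\mathbb E\Big[\sum_{t\le T}\big(F(g_*)-g_*(x_t)y_t\big)\Big]. \tag{9}$$

Consider a phase $k$ of a master phase $q$ that starts by round $T$. Let $S=S_k\cap\{1,\dots,T\}$, and let $a\in\mathcal A$ be the allocation that Lemma 4 associates with $S$. By Lemma 9, the rounds of $S$ contribute to (9) the amount

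$$|S|\,\mathbb E[\Delta_{g_*}(a)]\le2|S|\,\mathbb E[\Delta_{g_q}(a)]+2n_k\mathbb E[\mathcal E_q].$$

Since $F(g_q)\le F(u_t)$, Lemma 5 gives

$$|S|\,\mathbb E[\Delta_{g_q}(a)]=\mathbb E\Big[\sum_{t\in S}\big(F(g_q)-g_q(x_t)y_t\big)\Big]\le\gamma\,(Y_k+23\cdot2^kd).$$

Sum over $k\le q$, using Lemma 7 and $\sum_{k\le q}n_k\le\frac43n_q$. Master phase $q$ then contributes at most $O(\sqrt\kappa D_q)+\frac83n_q\mathbb E[\mathcal E_q]$.

Let $Q$ be the index of the master phase containing round $T$, which is deterministic. By Lemma 9,

$$R_{B,T}=O\Big(\sqrt\kappa\sum_{q\le Q}D_q\Big)=O\Big(\sqrt\kappa\,\big(2^Qd+(Q+1)^3d\ln(ed)\big)\Big).$$

If $Q\ge1$, then $n_{Q-1}\le T$, so $4^{Q-1}d\le N$. As $N\ge d$, we have $2^Q\le2\sqrt{N/d}$ in all cases. This gives the first bound.

Finally, suppose that $m=N/d\ge\ln^3(ed)$. Then

$$d\ln(ed)\ln^3(em)\le d\,m^{1/3}\ln^3(em)=O(d\sqrt m)=O(\sqrt{dN}).$$

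Together with $R_{B,T}\le N$ from Lemma 4, this gives the second bound. $\square$
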